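# The Oracle Inequality for Knowledge Integration Quantile Regression (KIQR): An Elementary Approach for Ultra-High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge Integration Quantile Regression (KIQR), due to Wang, Lian, Yu, Zu and Zhang (2024), brings the findings of earlier studies into a sparse quantile regression. Its main guarantee is an oracle inequality, whose proof is demanding for three reasons: (1) it establishes restricted strong convexity separately for two losses; (2) each loss calls for truncation, symmetrization, contraction and Talagrand's inequality; (3) a further argument must place the estimator in the region of strong convexity. We give a short proof with none of these steps. It combines a tangent-line bound for the Huber function with Maurey's random rounding, and uses only a finite union bound and the inequalities of Markov, Jensen and Cauchy–Schwarz. It also dispenses with the assumption that the prior estimator is close to the truth. The original tuning condition omits a factor $1-\zeta$ that the original proof uses, where $\zeta$ is the weight of the prior. With the factor, we prove the inequality for all $\zeta<1$. Without it, we show that the inequality holds exactly when $\zeta<1/2$.

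**Keywords:** Huber loss; LASSO; Maurey's empirical method; Oracle inequality; Quantile regression; SCAD

## 1 Introduction

Genetic cohort studies often have far more covariates than participants, so information from larger studies is valuable. Building on the prior LASSO of Jiang et al. (2016), Wang et al. (2024) introduced KIQR, which fits a conditional quantile to the observed responses and to prior predictions together. Their main theorem states that, with $s$ active covariates and LASSO parameter $\lambda$, the estimation error is $O(\lambda\sqrt s)$ in Euclidean norm and $O(\lambda s)$ in $\ell_1$ norm. A short deterministic argument then gives the oracle property under the SCAD penalty.

The difficulty is that the smoothed quantile loss is curved only on a short interval $[-\gamma,\gamma]$. The usual response is a local version of restricted strong convexity (Negahban et al., 2012; Loh, 2017), followed by a localization argument as in Fan et al. (2018). Tan et al. (2022) use local strong convexity for convolution-smoothed losses, which include the present loss up to a constant, and it remains the basis of recent work such as Atanane et al. (2026). Wang et al. (2024) establish it for both the data loss and the prior loss, using empirical process theory each time.

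Our proof has two steps. Step 1 bounds the Taylor remainder of the data loss from below by an affine function of the seminorm
$$
T(v)=\frac1{n\gamma}\sum_{i:\,|\epsilon_i|\le\gamma/2}|x_i^\top v| ,
$$
where $\epsilon_i$ are the regression errors. This bound holds for every $v$, so no localization is needed. Step 2 bounds $T$ from below on a finite set by Markov's inequality, and extends the bound to all vectors by random rounding. The prior loss enters only through its convexity.

The ingredients have a history. Drawing curvature from observations with small errors is standard for the Huber loss (Loh, 2017; d'Orsi et al., 2021). Lower bounds for $\sum_i|x_i^\top v|$ on a cone are assumed by L. Wang (2013) and obtained through the small-ball method by Dirksen et al. (2018). Random rounding is Maurey's empirical method (Pisier, 1981), which Rudelson and Zhou (2013) applied to restricted eigenvalues. Closest to Step 2 are the transfer lemmas of Oliveira (2013, Lemma 5.1) and Lecué and Mendelson (2017, Lemma 2.7). They concern quadratic forms, and they start from a bound over all sparse vectors, proved by PAC-Bayesian or VC arguments. Our contribution is to combine the reduction to $T$ with the observation that only the finitely many outcomes of the rounding need to be controlled.

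Section 2 recalls the estimator and its tuning conditions. Section 3 gives two examples showing that the printed conditions need a correction; the proofs do not depend on them. Section 4 states the results, and Section 5 concludes. Complete proofs are in the Supplementary Materials below.

## 2 Knowledge Integration Quantile Regression (KIQR)

### 2.1 Model and Approximation

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $x_i\in\mathbb R^d$ and $y_i=x_i^\top\beta_0+\epsilon_i$, where $x_i^\top\beta_0$ is the conditional $\tau$-quantile. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\mathbf 1$ for the vector of ones.

The Huber approximation of the check loss is
$$
\ell(u)=\tfrac12\{g_\gamma(u)+(2\tau-1)u\},\qquad
g_\gamma(u)=\begin{cases}u^2/(2\gamma),&|u|\le\gamma,\\ |u|-\gamma/2,&|u|>\gamma.\end{cases}
$$
Its derivative is nondecreasing and has slope $1/(2\gamma)$ on $[-\gamma,\gamma]$. We take $0<\gamma\le1$. This is implicit in Wang et al. (2024), whose proof of their Lemma 2 uses $\gamma<1$; any other fixed upper bound would do.

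Given a prior estimator $\hat\beta^p$ and a weight $\zeta\in[0,1]$, put
$$
h_\gamma(\beta)=\frac1n\sum_{i=1}^n\ell(y_i-x_i^\top\beta),\qquad
h^p_\gamma(\beta)=\frac1n\sum_{i=1}^n\ell(x_i^\top\hat\beta^p-x_i^\top\beta),
$$
and $L=(1-\zeta)h_\gamma+\zeta h_\gamma^p$. The two estimators are
$$
\hat\beta^{KIQR0}\in\arg\min_\beta\ L(\beta)+(1-\zeta)\lambda\|\beta\|_1, \tag{1}
$$
$$
\hat\beta^{KIQR}\in\arg\min_\beta\ L(\beta)+(1-\zeta)\sum_{j=1}^d p'_\lambda(|\hat\beta_j^{KIQR0}|)\,|\beta_j|, \tag{2}
$$
each with its own value of $\lambda>0$. Problem (2) is the local linear approximation (Zou and Li, 2008) of the SCAD penalty (Fan and Li, 2001). We need only that $p'_\lambda=\lambda$ on $[0,\lambda]$ and $p'_\lambda=0$ on $[a\lambda,\infty)$, for a constant $a>2$.

### 2.2 Tuning Conditions

Besides (A1)–(A3) of Section 4, Theorem 1 of Wang et al. (2024) assumes
$$
\|\hat\beta^p-\beta_0\|\le c\gamma,\qquad \gamma\gg\sqrt{s\log(d\vee n)/n},\qquad\gamma\gg\lambda\sqrt s, \tag{3}
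$$
with $c$ small, and a lower bound on $\lambda$. Let
$$
G(\beta)=(1-\zeta)\|\nabla h_\gamma(\beta)\|_\infty+\zeta\|\nabla h^p_\gamma(\beta)\|_\infty\ \ge\ \|\nabla L(\beta)\|_\infty .
$$
The lower bound printed in their theorem is
$$
\lambda\ge2G(\beta_0), \tag{4}
$$
whereas the one invoked in their proof is
$$
(1-\zeta)\lambda\ge2\|\nabla L(\beta_0)\|_\infty. \tag{5}
$$
We treat both. Likewise, their Theorem 2 prints $\lambda>G(\hat\beta^{ora})$, where $\hat\beta^{ora}$ minimizes $L$ over vectors vanishing off the support of $\beta_0$. Its proof uses $(1-\zeta)\lambda>\|\nabla L(\hat\beta^{ora})\|_\infty$.

The value $\zeta=1$ must be excluded under either reading. The penalty then vanishes, and the set of minimizers is unbounded when $d>n$.

## 3 Examples

Both examples take $\tau=\gamma=1/2$ and $s=1$. Let $x_i=\Sigma^{1/2}\xi_i$, where $\xi_i$ is uniform on $\{-1,1\}^d$ and the eigenvalues of $\Sigma$ lie in $[2/3,2]$. Let $\epsilon_i$ be independent of $x_i$, with a symmetric positive density that has a bounded derivative and equals a constant $f_0<1/2$ on $[-1,1]$. Then (A1)–(A3) hold with constants free of $d$. For small $t>0$, take
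$$
\hat\beta^p=\beta_0+(t/\zeta)\Sigma^{-1}\mathbf 1,\qquad q=(1-\zeta)f_0+\zeta\in[\zeta,1].
$$

For $|u|\le1/2$ we have $\ell(u)=u^2/2$ and $E\{\ell(\epsilon_i-u)-\ell(\epsilon_i)\}=f_0u^2/2$. Fix $d$, so that $x_i$ is bounded. There is then a ball $U$ about zero such that, for all small $t$, almost surely as $n\to\infty$,
$$
\nabla h_\gamma(\beta_0+v)\to f_0\Sigma v,\qquad \zeta\nabla h_\gamma^p(\beta_0+v)\to\zeta\Sigma v-t\mathbf 1,
$$
$$
L(\beta_0+v)-L(\beta_0)\to Q(v):=\tfrac q2v^\top\Sigma v-t\mathbf 1^\top v .
$$
The convergence is uniform on $U$, because these functions are Lipschitz uniformly in $n$. By convexity, the sample minimizers converge to the minimizer of the limiting penalized quadratic whenever that point is interior to $U$. This is so below when $t$ is small.

### 3.1 Example 1

We show that (4) is insufficient for every $\zeta\in[1/2,1]$. Take
$$
\beta_0=-e_1,\qquad z=\frac{\mathbf 1-e_1}{\sqrt{d-1}},\qquad \Sigma^{-1}=I+\tfrac12(e_1z^\top+ze_1^\top),\qquad\lambda=2G(\beta_0).
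$$
Then $\lambda\to2t$, and the limiting objective is $Q(v)+2t(1-\zeta)\|\beta_0+v\|_1$. Consider
$$
v^*=(t/q)\,\Sigma^{-1}\{(2\zeta-1)\mathbf 1+4(1-\zeta)e_1\}.
$$
The vector in braces is at least $e_1$ coordinatewise, and $\Sigma^{-1}$ has nonnegative entries. Hence $v^*\ge t(e_1+z/2)$ coordinatewise. For small $t$ the sign vector of $\beta_0+v^*$ is therefore $\mathbf 1-2e_1$, and
$$
q\Sigma v^*-t\mathbf 1+2t(1-\zeta)(\mathbf 1-2e_1)=0 .
$$
Thus $v^*$ is the minimizer, and
$$
\lim_{n\to\infty}\frac{\|\hat\beta^{KIQR0}-\beta_0\|_1}{\lambda s}\ge\frac{\sqrt{d-1}}4 .
$$
Now let $d\to\infty$, choosing for each $d$ first $t$ small enough and then $n$ large enough. With probability tending to one, (3) and (4) hold while the ratio diverges.

### 3.2 Example 2

We show that the printed condition for the oracle property is insufficient for every $\zeta\in(0,1)$. Take $d=2$, $\Sigma=I$, $\beta_0=e_1$ and $f_0=\zeta^2/4$. With parameter $t/(1-\zeta)$ in (1), the limiting objective is $\frac q2\|v\|^2+t(|v_2|-v_2)$ up to a constant, so $\hat\beta^{KIQR0}\to\beta_0$. Also $\hat\beta^{ora}\to\beta_0+(t/q)e_1$. With $\lambda=(1+\zeta)t$ in (2),
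$$
G(\hat\beta^{ora})\to t+(1-\zeta)f_0t/q<\lambda,\qquad
|\nabla_2L(\hat\beta^{ora})|\to t>(1-\zeta)\lambda .
$$
The first relation gives the printed condition, and the second shows that $\hat\beta^{ora}$ does not minimize (2). The other printed hypotheses are $\|\hat\beta^{ora}-\beta_0\|=o(1)$ and $\|\hat\beta^{KIQR0}-\beta_0\|\ll\lambda\ll|\beta_{01}|$. They hold if $t\to0$ slowly with $n$.

## 4 Theoretical Properties

We work under the assumptions of Wang et al. (2024).

- **(A1)** For a constant $K$ and all $v\in\mathbb R^d$, $E\exp(x_i^\top v)\le K\exp(K\|v\|^2)$. The eigenvalues of $\Sigma=E[x_ix_i^\top]$ lie between two positive constants.
- **(A2)** Given $x_i$, the error $\epsilon_i$ has a density that is at most $\bar f$ everywhere and at least $\underline f>0$ on $[-1/2,1/2]$.
- **(A3)** The support $S$ of $\beta_0$ has $s\ge1$ elements.

Their (A2) also bounds the derivative of the density, which we do not need. Below, $C$ and $c$ are positive constants depending only on the constants in (A1) and (A2).

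**Theorem 1.** *Assume (A1)–(A3). Let $\delta\in(0,1)$ and $n\gamma\ge C\delta^{-2}s\log(2d)$. With probability at least $1-e^{-cn\gamma}$, the following holds simultaneously for all $\hat\beta^p\in\mathbb R^d$, $\zeta\in[0,1)$ and $\lambda>0$. If*
$$
\|\nabla L(\beta_0)\|_\infty\le(1-\delta)(1-\zeta)\lambda\qquad\text{and}\qquad\gamma\ge C\lambda\sqrt s, \tag{6}
$$
*then every solution of (1) satisfies*
$$
\|\hat\beta^{KIQR0}-\beta_0\|\le C\lambda\sqrt s,\qquad\|\hat\beta^{KIQR0}-\beta_0\|_1\le C\delta^{-1}\lambda s .
$$

**Remark 1.** This recovers Theorem 1 of Wang et al. (2024). Under (3) we have $n\gamma\ge n\gamma^2\gg s\log(d\vee n)$. So the sample size condition holds, and the failure probability is eventually below any fixed negative power of $d\vee n$.

- Under (5), take $\delta=1/2$. The constants are uniform over $\zeta\in[0,1)$.
- Under the printed condition (4) with $\zeta<1/2$, take $\delta=(1-2\zeta)/(2-2\zeta)$. For $\zeta\ge1/2$ the printed statement is false, by Example 1.

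The assumption $\|\hat\beta^p-\beta_0\|\le c\gamma$ is not used; the quality of the prior matters only through (6). Since the conclusion is simultaneous, $\hat\beta^p$, $\zeta$ and $\lambda$ may all be computed from the same sample.

**Remark 2.** One could instead keep (4) and delete the factor $1-\zeta$ from the penalty. For fixed $\zeta<1$, this is Theorem 1 with $\lambda/(1-\zeta)$ in place of $\lambda$. If $\hat\beta^p$ is independent of the sample and $\|\hat\beta^p-\beta_0\|\le c\gamma$, the same proof gives constants uniform over all $\zeta\in[0,1]$. Namely, with the sample size and probability of Theorem 1 for $\delta=1/2$, every minimizer of $L+\mu\|\cdot\|_1$ has errors at most $C\mu\sqrt s$ and $C\mu s$, provided $\mu>0$, $\mu\ge2\|\nabla L(\beta_0)\|_\infty$ and $\gamma\ge C\mu\sqrt s$.

Two lemmas, one for each step, lead to Theorem 1. Let $w_i=I\{|\epsilon_i|\le\gamma/2\}$, and define
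$$
T(v)=\frac1{n\gamma}\sum_{i=1}^nw_i|x_i^\top v|,\qquad N=\frac1{n\gamma}\sum_{i=1}^nw_i,
$$
$$
R(v)=h_\gamma(\beta_0+v)-h_\gamma(\beta_0)-\langle\nabla h_\gamma(\beta_0),v\rangle .
$$

**Lemma 1.** *For every sample, every $v\in\mathbb R^d$ and every $r\in[0,\gamma/2]$,*
$$
R(v)\ge\frac r2\,T(v)-\frac{r^2}4\,N .
$$

**Lemma 2.** *There are $\kappa,M>0$, depending only on the constants in (A1) and (A2), such that for each integer $k\ge1$, with probability at least $1-(2d)^{k+1}e^{-\kappa n\gamma}$,*
$$
N\le M\qquad\text{and}\qquad T(v)\ge\kappa\|v\|-\frac M{\sqrt k}\|v\|_1\quad\text{for all }v\in\mathbb R^d .
$$

For completeness, we also record the oracle property of the SCAD estimator.

**Theorem 2.** *Let $\zeta\in[0,1)$, and suppose that the parameter $\lambda$ in (2) satisfies*
$$
\|\hat\beta^{KIQR0}-\beta_0\|\le\lambda\le\frac{\min_{j\in S}|\beta_{0j}|}{a+1},\qquad\|\nabla L(\hat\beta^{ora})\|_\infty<(1-\zeta)\lambda .
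$$
*Then the solutions of (2) are exactly the minimizers of $L$ subject to $\beta_{S^c}=0$. In particular, $\hat\beta^{KIQR}=\hat\beta^{ora}$ when the oracle estimator is unique.*

**Remark 3.** This statement is deterministic, and Theorem 1 supplies the bound on the initial error. The argument is that of Fan et al. (2014) and Wang et al. (2024), and we claim no novelty for it.

## 5 Discussion

Three facts make the proof short. First, the penalty in (1) carries the same weight as the data loss, so the curvature of the prior loss can be discarded. Second, a tangent line bounds the Huber function everywhere, so the size of the error need not be known in advance. The condition $\gamma\gtrsim\lambda\sqrt s$ says that a steep enough tangent exists. Third, the resulting random function is a seminorm, so the triangle inequality carries its lower bound from a finite set to the whole space.

The proof of Theorem 1 uses only that $\ell$ is convex and differentiable, with curvature at least of order $1/\gamma$ on $[-\gamma,\gamma]$. It therefore also covers convolution smoothing with any nonnegative kernel bounded away from zero on $[-1,1]$. The prior loss may be replaced by any differentiable convex function, such as a weighted sum of losses from several earlier studies.

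# Supplementary Materials

## A Theoretical Proof

### A.1 Proof of Theorem 1

**Proof of Theorem 1.** Work on the event of Lemma 2 with $k=\lceil16M^2s/(\kappa\delta)^2\rceil$. This event does not involve $\hat\beta^p$, $\zeta$ or $\lambda$. For $C$ large, the sample size condition gives $(k+1)\log(2d)\le\kappa n\gamma/2$, so its probability is at least $1-e^{-\kappa n\gamma/2}$.

Let $\Delta=\hat\beta^{KIQR0}-\beta_0$. Convexity of $h_\gamma^p$ and optimality in (1) give, respectively,
$$
\langle\nabla L(\beta_0),\Delta\rangle+(1-\zeta)R(\Delta)\ \le\ L(\beta_0+\Delta)-L(\beta_0)\ \le\ (1-\zeta)\lambda\,(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
$$
By (6), the inner product is at least $-(1-\delta)(1-\zeta)\lambda\|\Delta\|_1$. Dividing by $1-\zeta$ yields
$$
R(\Delta)+\delta\lambda\|\Delta\|_1\le2\lambda\|\Delta_S\|_1\le2\lambda\sqrt s\,\|\Delta\|. \tag{A.1}
$$
Since $R\ge0$, we get $\|\Delta\|_1\le2\sqrt s\|\Delta\|/\delta$. Lemma 2 and the choice of $k$ then give $T(\Delta)\ge\kappa\|\Delta\|/2$.

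Take $r=16\lambda\sqrt s/\kappa$, which is at most $\gamma/2$ by (6) once $C\ge32/\kappa$. Lemma 1 and (A.1) give
$$
\frac{\kappa r}4\|\Delta\|-\frac{Mr^2}4\le R(\Delta)\le\frac{\kappa r}8\|\Delta\|.
$$
Hence
$$
\|\Delta\|\le\frac{2Mr}\kappa=\frac{32M}{\kappa^2}\lambda\sqrt s,\qquad\|\Delta\|_1\le\frac{64M}{\kappa^2\delta}\lambda s .\qquad\Box
$$

**Proof of Lemma 1.** Put $t=x_i^\top v$. Since $\ell'$ is nondecreasing, the $i$th term of $nR(v)$ is
$$
\ell(\epsilon_i-t)-\ell(\epsilon_i)+t\ell'(\epsilon_i)=\int_0^{|t|}\big|\ell'(\epsilon_i)-\ell'(\epsilon_i-u\,\mathrm{sign}(t))\big|\,du\ \ge0 .
$$
If $w_i=1$, then $\ell'$ has slope $1/(2\gamma)$ within distance $r$ of $\epsilon_i$. The integrand is then at least $\min(u,r)/(2\gamma)$, and the integral is at least $(r|t|-r^2/2)/(2\gamma)$. Summing over $i$ proves the lemma. $\Box$

**Proof of Lemma 2.** *One direction.* Fix a unit vector $u$ and let $Z=x_i^\top u$. By (A1) and Markov's inequality, $P(|Z|>z)\le2Ke^{-z^2/(4K)}$. Hence $Ee^{\alpha(1+Z^2)}\le B$, with $\alpha=1/(8K)$ and $B=e^\alpha(1+2K)$. In particular the third and fourth moments of $|Z|$ are bounded, and the Cauchy–Schwarz inequality gives
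$$
E(1-e^{-|Z|})\ge E\frac{|Z|}{1+|Z|}\ge\frac{(EZ^2)^2}{E(|Z|^3+Z^4)}\ge m
$$
for a constant $m>0$ determined by (A1). Set $\kappa=\underline fm/2$ and $M=(\bar fB+\kappa)/\alpha$.

By (A2), $\underline f\gamma\le E(w_i\mid x_i)\le\bar f\gamma$. Since $e^{w_iY}=1+w_i(e^Y-1)$ for any $Y$,
$$
Ee^{-w_i|Z|}\le1-\underline fm\gamma\le e^{-2\kappa\gamma},\qquad
Ee^{\alpha w_i(1+Z^2)}\le1+\bar fB\gamma\le e^{\bar fB\gamma}. \tag{A.2}
$$
Write $N_j=(n\gamma)^{-1}\sum_iw_i(1+x_{ij}^2)$. Independence and Markov's inequality, with $u=e_j$ in the second bound, give
$$
P\{T(u)<\kappa\}\le e^{-\kappa n\gamma},\qquad P\{N_j>M\}\le e^{-\kappa n\gamma}.
$$

*Finitely many directions.* Let $\mathcal V$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, with repetition allowed. It has at most $(2d)^k$ elements. By homogeneity of $T$ and a union bound, with probability at least $1-(2d)^{k+1}e^{-\kappa n\gamma}$,
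$$
T(V)\ge\kappa\|V\|\ \text{ for all }V\in\mathcal V,\qquad N\le\max_jN_j\le M. \tag{A.3}
$$

*All directions.* Fix a sample satisfying (A.3). By homogeneity it suffices to treat $\|v\|_1=1$. Draw $k$ vectors independently, each equal to $\mathrm{sign}(v_j)e_j$ with probability $|v_j|$, and let $V\in\mathcal V$ be their average. Write $E_*$ for expectation over these draws. Then $E_*V=v$, and $x_i^\top V$ has variance at most $k^{-1}\sum_j|v_j|x_{ij}^2$. Using $\sqrt y\le1+y$,
$$
E_*|x_i^\top(V-v)|\le\frac1{\sqrt k}\Big(\sum_j|v_j|x_{ij}^2\Big)^{1/2}\le\frac1{\sqrt k}\sum_j|v_j|(1+x_{ij}^2).
$$
Multiplying by $w_i/(n\gamma)$ and summing over $i$ gives $E_*T(V-v)\le k^{-1/2}\sum_j|v_j|N_j\le M/\sqrt k$. By Jensen's inequality, (A.3) and the triangle inequality,
$$
\kappa\|v\|\le\kappa E_*\|V\|\le E_*T(V)\le T(v)+E_*T(V-v)\le T(v)+\frac M{\sqrt k}.\qquad\Box
$$

### A.2 Proof of Theorem 2

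The first hypothesis gives $|\hat\beta_j^{KIQR0}|\ge a\lambda$ on $S$ and $|\hat\beta_j^{KIQR0}|\le\lambda$ on $S^c$. The objective in (2) is therefore $F(\beta)=L(\beta)+(1-\zeta)\lambda\|\beta_{S^c}\|_1$. The gradient $\nabla L(\hat\beta^{ora})$ vanishes on $S$, so convexity gives
$$
F(\beta)\ge F(\hat\beta^{ora})+\big\{(1-\zeta)\lambda-\|\nabla L(\hat\beta^{ora})\|_\infty\big\}\|\beta_{S^c}\|_1 .
$$
The quantity in braces is positive. Thus $\hat\beta^{ora}$ minimizes $F$, and every minimizer lies in $\{\beta:\beta_{S^c}=0\}$, where $F=L$. $\Box$

### A.3 Proof of Remark 2

Condition on $b=\hat\beta^p-\beta_0$, and replace $w_i$ by $w_i'=w_iI\{|x_i^\top b|\le\gamma/2\}$ throughout. For $c$ small, Markov's inequality gives $P(|x_i^\top b|>\gamma/2)\le4c^2\lambda_{\max}(\Sigma)\le m/2$. Hence $E\{w_i'(1-e^{-|Z|})\}\ge\underline f\gamma m/2$. As $w_i'\le w_i$, (A.2) and Lemma 2 hold with $m/2$ in place of $m$.

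When $w_i'=1$, both $\epsilon_i$ and the prior residual $x_i^\top b$ lie in $[-\gamma/2,\gamma/2]$. The proof of Lemma 1 thus applies to the Taylor remainders of both losses, and so to the remainder $R_L$ of their convex combination $L$. If $\beta_0+\Delta$ minimizes $L+\mu\|\cdot\|_1$, then optimality and $\|\nabla L(\beta_0)\|_\infty\le\mu/2$ give
$$
R_L(\Delta)+\tfrac12\mu\|\Delta\|_1\le2\mu\sqrt s\,\|\Delta\| .
$$
This is (A.1) with $(R,\lambda,\delta)$ replaced by $(R_L,\mu,1/2)$, and the rest of the proof of Theorem 1 applies unchanged. $\Box$
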